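# Exploring the Longest-Lived Arm Is Optimal up to a Constant in Mortal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mortal bandits model recommendation problems in which items appear and expire. Tracà, Rudin and Yan proposed confining the exploration of the adaptive greedy heuristic to arms with a long remaining life. We prove that a sharpened form of their rule is optimal up to a constant factor. The algorithm always explores the untried arm that expires last, and it knows neither the prior from which arms are drawn nor future arrivals. For every schedule and every prior on reward distributions in $[0,1]$, its expected shortfall from the maximum reward is within a constant factor of that of the Bayes-optimal policy, which knows both. The constant depends only on the mean reward of a random arm. When one pull reveals an arm's mean, a prior-dependent version is also constant-competitive for regret against the best available arm. We determine the order of the optimal shortfall on every schedule for power-law priors, and show that neither estimated lifespans nor a fixed percentile filter can give a constant ratio.

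## 1 INTRODUCTION

News articles, advertisements and coupons are available for a limited time, and there are often too many to try them all. Chakrabarti et al. (2008) modelled this by *mortal* bandits, whose arms are drawn independently from a prior and later expire. They found the optimal long-run reward when the supply of arms is unlimited, lifetimes are memoryless, the prior is known and one pull reveals a mean. They also proposed the *adaptive greedy* heuristic (AG), which explores with probability one minus the best estimated mean. Tracà, Rudin and Yan (2019) pointed out that expiry dates are often known. Their algorithm AG-L explores only among arms with a long remaining life, and it performed well on news data. Their bound for it is a sum over all histories of play and gives no comparison with the best policy.

The closest sharp results concern special schedules and priors. For many immortal arms and priors with a power-law tail, optimal or nearly optimal rates are due to Berry et al. (1997), Wang et al. (2008), Bonald and Proutière (2013), Chan and Hu (2018) and Bayati et al. (2020). Chan and Hu also give an asymptotically optimal rule that does not need the prior. Jia et al. (2023) treat regular arrivals of arms with a common short lifetime. The bounds of Kleinberg et al. (2010) allow arbitrary availability but grow with the total number of arms. Guha and Munagala (2013) approximate the optimal Bayesian *reward* within a constant, which permits linear regret.

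This work compares one simple algorithm with the optimal policy on each schedule and under each prior separately. We know of no earlier guarantee of this kind. Section 2 gives the algorithms and upper bounds, and Section 3 gives lower bounds. The proofs are in the Supplement.

Some ingredients are classical. Choosing by furthest expiry is the greedy rule for covering by intervals and is akin to the paging rule of Belady (1966). Exploring in proportion to the current loss is rent-or-buy balancing (see Karlin et al., 1994). Tolerating an arm's first few failures appears in Bonald and Proutière (2013). The main new step is Proposition 1, which compares furthest-expiry exploration with an arbitrary adaptive search.

## 2 ALGORITHMS THAT EXPLORE BY FURTHEST EXPIRY

The game has $n$ turns and a finite set $M$ of arms. Arm $j$ is available at turns $s_j,\dots,l_j$, and $M_t\neq\emptyset$ is the set of arms available at turn $t$. This *schedule* is arbitrary and fixed in advance. Each arm has a reward distribution $\nu_j$ on $[0,1]$ with mean $\mu_j$. The $\nu_j$ are drawn independently from an arbitrary prior, and given them all rewards are independent. Write
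$$x_j=1-\mu_j,\qquad \bar x=\mathbb E x_j,\qquad \mu_t^*=\max_{j\in M_t}\mu_j .$$
A player $\pi$ that plays arm $J_t$ at turn $t$ has expected *shortfall* and *regret*
$$S(\pi)=\mathbb E\sum_{t=1}^n x_{J_t},\qquad R(\pi)=\mathbb E\sum_{t=1}^n(\mu_t^*-\mu_{J_t}).$$
For Bernoulli rewards, $S$ is the expected number of failures, the criterion of Berry et al. (1997). The difference $S_0=S(\pi)-R(\pi)$ does not depend on $\pi$.

We compare with two kinds of opponent, both of which know the prior and the whole schedule.

- An **inspector** may, at each turn, inspect any number of available arms one after another, learning their distributions $\nu_j$. It then plays an available arm that it has inspected at this or an earlier turn. Let $N(\pi)$ be the expected number of distinct arms it inspects.
- A **policy** is an inspector that can inspect an arm only by committing to play it. Every bandit algorithm, including the Bayes-optimal one, is a policy, since it can simulate rewards from $\nu_j$.

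Whether arm $j$ is ever inspected is independent of $\nu_j$. Counting first pulls therefore gives, for every policy,
$$S(\pi)\ge \bar x\,N(\pi).\tag{1}$$

For our algorithms, $O_t\subseteq M_t$ is the set of available arms played before turn $t$, and $F_t=M_t\setminus O_t$ is the set of *fresh* arms. We write $T_j$ for the number of pulls of arm $j$ so far and $\hat X_j$ for its average reward.

### 2.1 THE ADAPTIVE GREEDY WITH FURTHEST EXPIRY (AG-F) ALGORITHM

> **Algorithm 1: AG-F.** Input: an integer $k\ge1$ (default $k=1$).
>
> For $t=1,\dots,n$:
> 1. Give each $j\in O_t$ the score $\hat x_j=(1-\hat X_j-k/T_j)^+$.
> 2. Set $p_t=k^{-3}\min_{j\in O_t}\hat x_j$, or $p_t=1$ if $O_t=\emptyset$.
> 3. Toss a coin of bias $p_t$. If it succeeds and $F_t\ne\emptyset$, play the fresh arm with the largest $l_j$.
> 4. Otherwise play the arm of $O_t$ with the smallest score.
>
> Ties are broken by index.

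For $k=1$ this is AG-L without initialization, with a bonus $1/T_j$, and with the exploration set reduced to one arm. The only advance information it uses is the order in which the currently fresh arms expire.

> **Theorem 2.1.** For every prior, schedule and inspector $\pi$,
> $$S(\text{AG-F})\le\Big(1+\frac{71}{k}\Big)S(\pi)+3600\,k^5N(\pi).\tag{2}$$
> In particular, for $k=1$ and $\bar x>0$,
> $$S(\text{AG-F})\le\Big(72+\frac{3600}{\bar x}\Big)\inf_{\text{policies }\pi}S(\pi).\tag{3}$$

The first term of (2) is the opponent's shortfall, with a factor that can be made arbitrarily close to one. The second is a fixed charge for each arm that the *opponent* examines. The coefficients do not depend on $n$, the number of arms or their lifespans, and we have not optimized them. If a random arm has mean reward at most $1/2$, the ratio in (3) is an absolute constant.

When arms are plentiful enough that $S_0$ is at most a constant times the optimal regret, (3) also gives a constant ratio for regret. No prior-free algorithm has a constant regret ratio in general. With two immortal Bernoulli arms and a known two-point prior, the optimal regret is bounded in $n$ (Bubeck et al., 2013). An algorithm matching this for all such priors would have bounded regret on every instance, contradicting the logarithmic lower bound of Lai and Robbins (1985).

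For power-law priors the optimum has an explicit order. The next result also allows the best possible mean $b$ to be less than one, as it is for click rates.

> **Theorem 2.2.** Suppose that $\mu_j\le b\le1$ and that, for some $\beta,c_1,c_2>0$,
> $$c_1v^\beta\le\mathbb P(b-\mu_j\le v)\le c_2v^\beta\qquad(0<v\le1).$$
> Measure shortfall with $x_j=b-\mu_j$, and let
> $$\Psi=\min_{A\subseteq M}\Big\{|A|+\sum_{t=1}^n(1+|A\cap M_t|)^{-1/\beta}\Big\}.$$
> There are $c,C>0$, depending only on $\beta,c_1,c_2$, such that on every schedule:
>
> (a) Every policy has $S(\pi)\ge c\Psi$.
>
> (b) If $b=1$, AG-F with $k=1$ has shortfall at most $C\Psi$.
>
> (c) If $b<1$ is known and $\beta>1$, the bound in (b) holds with the score $\hat x_j=\big(b-\hat X_j-\sqrt{\log(2T_j)/T_j}\,\big)^+$.

Thus the game is as hard as choosing the best sub-pool $A$, at unit cost per arm. This makes precise the suggestion of Tracà et al. that life regulation replaces a large game by a smaller one.

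**An example with long and short lives.** Take Bernoulli arms with uniform means. Suppose $m$ arms last the whole game, and at least $\sqrt L$ others are replaced every $L$ turns, where $L$ divides $n$. Minimizing over the number of arms of each kind gives
$$\Psi\asymp\min\Big\{\frac n{\sqrt L},\ \sqrt n+\frac n{m+1}\Big\}.$$
The short-lived arms can be ignored once $m$ reaches about $\sqrt L$. AG-F attains the right order on both sides of this threshold without tuning.

### 2.2 THE REGRET VERSION OF THE ALGORITHM (AG-FR)

Now suppose that one pull reveals $\mu_j$ and that the prior is known. This is the state-aware model of Chakrabarti et al., here with an arbitrary schedule. For independent draws $\mu_1',\mu_2',\dots$ of the mean, let
$$\Gamma(f,v)=\mathbb E\big(\max_{i\le f}\mu_i'-v\big)^+,\qquad\Gamma(0,v)=0 .$$

> **Algorithm 2: AG-FR.** Run Algorithm 1 with two changes. When $O_t\neq\emptyset$, put $v_t=\max_{j\in O_t}\mu_j$ and $p_t=\Gamma(|F_t|,v_t)/k$. In step 4, play an arm of $O_t$ with mean $v_t$.

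> **Theorem 2.3.** For every prior, schedule and inspector $\pi$,
> $$R(\text{AG-FR})\le(1+1/k)^2R(\pi)+400\,k^3N(\pi).\tag{4}$$
> Suppose also that $|M_t|\ge2$ for all $t$, and that for some $\alpha\le\alpha'$ both
> $$\theta=\mathbb P(\alpha\le\mu_j\le\alpha')\quad\text{and}\quad\phi=\min\{\mathbb E(\alpha-\mu_j)^+,\ \mathbb E(\mu_j-\alpha')^+\}$$
> are positive. Then, for $k=1$,
> $$R(\text{AG-FR})\le\Big(4+\frac{800}{\theta\phi}\Big)\inf_{\text{policies }\pi}R(\pi).\tag{5}$$

Suitable $\alpha,\alpha'$ exist whenever the support of $\mu_j$ has at least three points. The means can be rescaled first, so one constant serves for the uniform prior on any interval. In this model, once expiry dates are known, foreknowledge of all future arrivals improves regret by at most a constant factor.

## 3 SCHEDULES ON WHICH WEAKER LIFE REGULATION FAILS

Tracà et al. also consider estimating lifespans, and their filter keeps a fixed percentage of the pool. Neither is enough for a constant ratio.

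> **Theorem 3.1.** Let each arm always pay $0$ or always pay $1$, with equal probability, and let $K=2^h$ with $h\ge1$. In each case below there is a schedule with at most $K$ arms per turn on which the optimal shortfall is at most $2$.
>
> (a) Any given algorithm that is not told expiry dates has shortfall at least $h/4$. This holds even if it knows that all lifespans lie between $K$ and $K+h$.
>
> (b) Let $\rho\in(0,1]$. Suppose an algorithm chooses uniformly from at least a fraction $\rho$ of the pool whenever none of the arms it has played is available. Then its shortfall is at least $\frac14\lfloor\rho K/(2h)\rfloor$.

Lifespan estimates with vanishing relative error can therefore cost a factor of order $\log K$. A percentile filter can cost a factor of order $K/\log K$. Since $S_0\le2$ on these schedules, the same is true for regret.

## 4 CONCLUSIONS

The advice not to explore dying arms, applied strictly, makes adaptive greedy optimal up to a constant on every schedule. The results assume that arms are identically distributed and independent of the schedule. For noisy rewards, the guarantee concerns shortfall. We leave open whether an online algorithm that knows the prior can have a constant *regret* ratio with noisy rewards on every schedule.

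# Supplement

## A The exploration bound

Give each arm a *record* consisting of $\nu_j$, the infinite sequence of rewards that our algorithm would receive from it, and an independent uniform variable for breaking ties. The records are i.i.d. Let the *label* $U_j$ be a fixed function of the record that is uniform on $[0,1]$. Small labels will stand for good arms.

Run the algorithm and an inspector $\pi$ on the same arms with independent internal randomness. Let $A$ be the set of all arms that $\pi$ ever inspects. Let $A_t\ne\emptyset$ be the set of arms in $M_t$ that it has inspected by the end of turn $t$. The algorithm is *ahead* at turn $t$ on the event
$$D_t=\Big\{|O_t|\ge|A_t|\ \text{ and }\ \min_{j\in O_t}U_j\le\min_{j\in A_t}U_j\Big\}.$$

> **Proposition 1.** Suppose an algorithm computes $p_t\in[0,1]$ from its past observations and plays fresh arms exactly as in step 3 of Algorithm 1. Let $B=\mathbb E\sum_tp_t$. For every inspector $\pi$ and integer $k\ge1$,
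> $$B\le(1+1/k)\,\mathbb E\sum_tp_t\mathbf 1_{D_t}+200\,k^2N(\pi).$$

Put
$$\delta=\frac1{k+1},\qquad\Lambda=16k,\qquad\gamma=48k(k+1),\qquad H=3k+6 .$$
Call the first pull of an arm an *opening*. Let the algorithm's openings occur at turns $t_1<\dots<t_m$, so that $\mathbb Em\le B$. If $F_t=\emptyset$ then $D_t$ holds, so below we consider only turns with $F_t\ne\emptyset$.

**First step: a window of surviving arms.** Let $\sigma_t=\min_{j\in F_t}s_j$. Let $W_t$ be the set of arms opened at turns $\sigma_t,\dots,t-1$, and let $w_t=|W_t|+1$.

An arm $j\in F_t$ with $s_j=\sigma_t$ was fresh at all of those turns. By the furthest-expiry rule, every arm of $W_t$ lives at least until $l_j\ge t$. Hence
$$W_t\subseteq O_t .$$
Moreover, $\sigma_t$ is nondecreasing, because an arm that was born before $\sigma_t$ and is fresh after turn $t$ would also belong to $F_t$.

**Second step: three ways to be behind.** Let $q_t=\min_{j\in W_t}U_j$, with $q_t=1$ if $W_t=\emptyset$. Define the following events, all taken to be false when $F_t=\emptyset$.

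- $E^1_t$: one of the first $\lfloor w_t/\gamma\rfloor$ arms of $F_t$ that $\pi$ inspects has label below $\Lambda/w_t$.
- $E^2_t$: either $|A\cap F_t|\ge w_t/\gamma$ or $|A\cap W_t|\ge w_t/2$.
- $E^3_t$: $q_t>\Lambda/w_t$.

Suppose none of them occurs. Then
$$|A_t|\le|O_t\setminus W_t|+|A\cap W_t|+|A\cap F_t|<|O_t|-|W_t|+w_t=|O_t|+1 .$$
If $W_t=\emptyset$, then $A\cap F_t=\emptyset$ and $A_t\subseteq O_t$. Otherwise every arm of $A\cap F_t$ has label at least $\Lambda/w_t\ge q_t\ge\min_{j\in O_t}U_j$. In both cases $D_t$ holds. Thus
$$D_t^c\subseteq E_t^1\cup E_t^2\cup E_t^3 .$$

**Third step: the inspector is rarely lucky.** Condition on the algorithm's coins before turn $t$ and on the records of the arms it has opened. This fixes $p_t$, $F_t$ and $w_t$. The remaining records are still i.i.d. and independent of the inspector's randomness. Each arm of $F_t$ that $\pi$ inspects therefore has a uniform label, given everything $\pi$ saw earlier. By a union bound, $E^1_t$ has conditional probability at most $\Lambda/\gamma=\delta/3$. So
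$$\mathbb E\sum_tp_t\mathbf 1_{E_t^1}\le\delta B/3.\tag{6}$$

**Fourth step: charging the inspector's arms.** The randomness of the coin at turn $t$ is independent of the records, the inspector and the earlier coins. Hence
$$\mathbb E\sum_tp_t\mathbf 1_{E^a_t}=\mathbb E\,\#\{i\le m:E^a_{t_i}\text{ occurs}\},\qquad a=2,3.\tag{7}$$

Write $w(i)=w_{t_i}$ and $\lambda_i=i-w(i)$. Then $\lambda_i$ counts the openings before turn $\sigma_{t_i}$, so it is nondecreasing and lies in $[0,m]$. The interval $I_i=\{\lambda_i+1,\dots,i\}$ has length $w(i)$.

For each $j\in A$, put a unit mass at the index of the first opening at or after turn $s_j$, if there is one. If $j\in F_{t_i}$, this mass lies in $I_i$. By Proposition 2, at most $\gamma|A|$ indices satisfy $|A\cap F_{t_i}|\ge w(i)/\gamma$.

Now instead put a unit mass at each index at which an arm of $A$ is opened. The masses from $A\cap W_{t_i}$ lie in $I_i$, so at most $2|A|$ indices satisfy $|A\cap W_{t_i}|\ge w(i)/2$. By (7),
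$$\mathbb E\sum_tp_t\mathbf 1_{E_t^2}\le(\gamma+2)N(\pi)\le98k^2N(\pi).\tag{8}$$

**Fifth step: the window is rarely unlucky.** The length of a window depends on the labels inside it, so we cannot treat it as fixed. We use the monotonicity of $\lambda_i$ instead.

Suppose $E^3_{t_i}$ occurs. Then $w(i)>\Lambda$. Choose the power of two $d$ with $w(i)/4<d\le w(i)/2$, and let $i'=i-d$. Since $i'>\lambda_i$, openings $i',\dots,i-1$ belong to $W_{t_i}$, and their labels all exceed $\Lambda/(4d)$. Also
$$w(i')\ge i'-\lambda_i=w(i)-d\ge d .$$

*Case 1: $w(i')>Hd$.* Then $\lambda_i-\lambda_{i'}=d+w(i')-w(i)>(H-3)d$. Apply Proposition 2 to the masses $\lambda_r-\lambda_{r-1}$, with $\lambda_0=0$, and the intervals $\{i'+1,\dots,i\}$. At most $m/(H-3)=\delta m/3$ indices $i$ fall in this case.

*Case 2: $w(i')/H\le d\le w(i')$.* We count the pairs $(i',d)$, since they determine $i$. The labels of successive openings, padded with independent uniforms after the last one, are i.i.d. The event $\{i'\le m\}$ and the value $w(i')$ are determined before label $i'$ is drawn. Given them, there are at most $1+\log_2H\le9k$ admissible values of $d$. For each, the next $d$ labels all exceed $\Lambda/(4d)$ with probability at most $e^{-\Lambda/4}$. The expected number of indices in this case is thus at most $9ke^{-4k}\,\mathbb Em$. This is at most $\delta\,\mathbb Em/3$, because $27k(k+1)\le e^{4k}$.

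By (7),
$$\mathbb E\sum_tp_t\mathbf 1_{E_t^3}\le2\delta B/3.\tag{9}$$

**Sixth step: combining the bounds.** From (6), (8) and (9),
$$B\le\mathbb E\sum_tp_t\mathbf 1_{D_t}+\delta B+98k^2N(\pi).$$
Since $B\le n$ and $(1-\delta)^{-1}=1+1/k\le2$, the proposition follows. ∎

## B The shortfall bounds of the AG-F algorithm

Let $\hat x_{j,r}$ be the score of arm $j$ after $r$ pulls, with $\hat x_{j,0}=0$. Let $y_j=\sup_r\hat x_{j,r}\in[0,1]$, which is a function of the record. Take $U_j$ to be its randomized quantile. Then $U_j$ is uniform, and $y_j$ is almost surely a fixed nondecreasing function of $U_j$. On $D_t$ we have $O_t\neq\emptyset$ and
$$k^3p_t\le\min_{j\in O_t}y_j\le\min_{j\in A_t}y_j.\tag{10}$$

### Proof of Theorem 2.1

**First step: bounding $B$.** Let $J_t\in A_t$ be the arm played by $\pi$. Given the distributions $(\nu_j)$, it is independent of the algorithm's reward sequences. Proposition 3 then gives $\mathbb Ey_{J_t}\le(1+1/k)\mathbb Ex_{J_t}$. With (10) and Proposition 1,
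$$k^3B\le(1+1/k)^2S(\pi)+200k^5N(\pi).\tag{11}$$

**Second step: bounding the shortfall by $B$.** Define
$$V_j=x_j\sum_{r\ge0}\mathbf 1\{(1+3/k)\hat x_{j,r}<x_j\}.$$
Pull number $r+1$ of arm $j$ costs $x_j$. This is at most $(1+3/k)\hat x_{j,r}$ plus the $r$th term of $V_j$. For $r\ge1$ the pull is made in step 4, so $\hat x_{j,r}=k^3p_t$ at that turn. The event that $j$ is ever opened is independent of its record, and hence of $V_j$. Using $\mathbb Em\le B$, we obtain
$$S(\text{AG-F})\le\big((1+3/k)k^3+\mathbb EV_j\big)B.\tag{12}$$

**Third step: bounding $\mathbb EV_j$.** Condition on $\nu_j$, with $x=x_j>0$. (If $x_j=0$ then $V_j=0$.) Let $Z_r$ be $r$ minus the sum of the first $r$ rewards. By convexity,
$$\mathbb Ee^{-Z_1/k}\le1-x(1-e^{-1/k})\le e^{-x/(k+1)} .$$
The $r$th event in $V_j$ implies $Z_r<k+krx/(k+3)$. By Markov's inequality, its probability is at most
$$\exp\Big(1+\frac{rx}{k+3}-\frac{rx}{k+1}\Big)\le e\cdot e^{-rx/(4k^2)} .$$
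Summing over $r\ge0$ gives $\mathbb E[V_j\mid\nu_j]\le e(x+4k^2)\le14k^2$.

Thus (12) is at most $(1+17/k)k^3B$. Since $(1+17/k)(1+1/k)^2\le1+71/k$, inequality (11) gives (2). Combining (2) with (1) gives (3). ∎

### Proof of Theorem 2.2

Constants may change from line to line and depend only on $\beta,c_1,c_2$. Note that $c_2\ge1$.

**First step: the lower bound.** Let $z_j$ be the probability that $\pi$ ever plays $j$, and let $\zeta_t=\sum_{j\in M_t}z_j$. The tail bound gives $\bar x\ge\frac12(2c_2)^{-1/\beta}$. Counting first pulls as in (1) yields $S(\pi)\ge c\sum_jz_j$.

Independence and a union bound give $\mathbb P(x_{J_t}\le v)\le c_2v^\beta\zeta_t$. Taking $v=(2c_2(1+\zeta_t))^{-1/\beta}$ shows that $\mathbb Ex_{J_t}\ge v/2$. Therefore
$$S(\pi)\ge c\Big(\sum_jz_j+\sum_t(1+\zeta_t)^{-1/\beta}\Big).$$
Form a random set $A$ by including each $j$ independently with probability $z_j$. Chernoff's bound gives
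$$\mathbb E(1+|A\cap M_t|)^{-1/\beta}\le(1+\zeta_t/2)^{-1/\beta}+e^{-\zeta_t/8}\le C(1+\zeta_t)^{-1/\beta}.$$
Hence $\Psi\le CS(\pi)$, which is (a).

**Second step: bounding $B$.** In both (b) and (c), $\mathbb P(y_j\le2x_j\mid\nu_j)\ge1/2$. In (b) this follows from Proposition 3. In (c), Hoeffding's inequality gives $\mathbb P(y_j>x_j\mid\nu_j)\le\sum_{r\ge1}(2r)^{-2}<1/2$. So $\mathbb P(y_j\le v)\ge cv^\beta$ on $[0,1]$, and the minimum of $f$ independent copies of $y_j$ has mean at most $Cf^{-1/\beta}$.

Take a minimizer in the definition of $\Psi$, and add one available arm for each turn that it leaves uncovered. The resulting set $A$ has $|A|\le\Psi$ and $\sum_t|A\cap M_t|^{-1/\beta}\le C\Psi$. Let $\pi$ inspect the arms of $A$ at birth. Proposition 1 and (10), with $k=1$, give $B\le C\Psi$.

**Third step: bounding the shortfall.** Inequality (12) holds for either score and reads $S\le(4+\mathbb EV_j)B$. In (b), $\mathbb EV_j\le14$.

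In (c), we have $\sqrt{\log(2r)/r}\le x_j/2$ for all $r\ge Cx_j^{-2}\log(e/x_j)$. For these $r$, the event $\hat x_{j,r}<x_j/4$ requires the average reward to exceed $\mu_j+x_j/4$. This has conditional probability at most $e^{-rx_j^2/8}$. Thus
$$\mathbb E[V_j\mid\nu_j]\le Cx_j^{-1}\log(e/x_j),$$
whose mean is at most $C$ because $\beta>1$. ∎

## C The regret bound of the AG-FR algorithm

**First step: proof of (4).** Let $U_j$ be the randomized quantile of $-\mu_j$. If $O_t\ne\emptyset$, the regret at turn $t$ is at most $\mu_t^*-v_t$ plus the indicator of an opening. Its conditional mean is therefore at most $\Gamma(|F_t|,v_t)+p_t=(k+1)p_t$. If $O_t=\emptyset$, the regret is at most $1=p_t$. So
$$R(\text{AG-FR})\le(k+1)B .$$

Let $f_t'=|M_t\setminus A_t|$ and $v_t'=\max_{j\in A_t}\mu_j$. Given what $\pi$ has seen, its uninspected arms are i.i.d. from the prior. Hence
$$\sum_t\mathbb E\,\Gamma(f_t',v_t')=\sum_t\mathbb E(\mu_t^*-v_t')\le R(\pi).$$
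On $D_t$ we have $|F_t|\le f_t'$ and $v_t\ge v_t'$, so $kp_t\le\Gamma(f_t',v_t')$. Proposition 1 now gives (4).

**Second step: a policy pays for each arm it tries.** We show that every policy satisfies
$$N(\pi)\le 2R(\pi)/(\theta\phi),\tag{13}$$
which together with (4) proves (5).

Let $G_j$ be the regret at the first pull of $j$, plus the regret at all turns when $j$ is the unique best available arm and is not played. Each turn is counted at most twice, so $\sum_j\mathbb EG_j\le2R(\pi)$.

Fix $j$. Let $u_t$ be the best mean in $M_t\setminus\{j\}$. Let $\tau$ be the first turn of $j$'s life with $u_t\le\alpha'$, and let $\tau'$ be the turn at which $\pi$ first plays $j$. Either may be infinite. Condition on the other arms and on the randomness of $\pi$. This fixes $(u_t)$, $\tau$ and $\tau'$, and leaves $\mu_j$ with its prior law. The conditional mean of $G_j$ is at least $\phi$ in each of the following cases.

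- If $\tau=\infty$ and $\tau'<\infty$, the first pull has regret at least $(\alpha-\mu_j)^+$.
- If $\tau<\infty$, $u_\tau\ge\alpha$ and $\tau'\le\tau$, then $u_{\tau'}\ge\alpha$ and the same bound holds.
- If $\tau<\infty$, $u_\tau\ge\alpha$ and $\tau'>\tau$, then turn $\tau$ contributes at least $(\mu_j-\alpha')^+$.

The time $\tau$ depends only on which arms have mean above $\alpha'$. Given this information, on $\{\tau<\infty\}$, some other arm is available at turn $\tau$, and its mean is at least $\alpha$ with probability at least $\theta$. Therefore
$$\mathbb EG_j\ge\phi\big(\mathbb P(\tau=\infty,\tau'<\infty)+\theta\,\mathbb P(\tau<\infty)\big)\ge\theta\phi\,\mathbb P(\tau'<\infty).$$
Summing over $j$ gives (13). ∎

## D The lower bounds of Theorem 3.1

**(a)** The construction follows the idea of the randomized paging lower bound of Fiat et al. (1991). All $K$ arms are born at turn 1, and $n=K+h$. Rank the arms uniformly at random. At turn $K+r$, for $1\le r\le h$, only the first $2^{h-r+1}$ remain.

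When the algorithm first plays an arm, that arm survives each later halving with probability $1/2$. It can therefore serve at most two of the last $h$ turns in expectation. All $h$ turns must be served, so the algorithm tries at least $h/2$ arms in expectation. By (1), its shortfall is at least $h/4$ on average over rankings, and hence for some fixed ranking.

A policy that knows the ranking tries arms in that order and keeps the first good one. It loses only when it tries a bad arm that precedes the first good one, or when all available arms are bad. Its shortfall is at most
$$1+K2^{-K}+\sum_{r\ge1}2^{-2^r}\le2 .$$

**(b)** Let $n=\lfloor\rho K/(2h)\rfloor$. Let $h$ arms last the whole game, and replace the other $K-h$ at every turn. Until the algorithm picks a long-lived arm, it chooses uniformly from at least $\rho K$ fresh arms at each turn. It ever picks one with probability at most $nh/(\rho K)\le1/2$. So it tries at least $n/2$ arms in expectation, and its shortfall is at least $n/4$ by (1). Searching only the long-lived arms has shortfall at most $1+n2^{-h}\le2$. ∎

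## E Useful results

The first result is the discrete form of Riesz's rising sun lemma.

> **Proposition 2.** Place nonnegative masses of total $\Sigma$ on $\{1,\dots,m\}$, and let $a>0$. At most $\Sigma/a$ indices are right endpoints of an interval $I$ with mass at least $a|I|$.

Take the largest such index and one of its intervals. Repeat with the largest such index to the left of that interval, and continue. The chosen intervals are disjoint, cover all such indices, and have total length at most $\Sigma/a$. ∎

> **Proposition 3.** Let $z_1,z_2,\dots$ be i.i.d. in $[0,1]$ with mean $x$. Put $Z_r=z_1+\dots+z_r$ and $y=\sup_{r\ge1}(Z_r-k)^+/r$. Then $\mathbb P(y>v)\le(x/v)^{k+1}$ for $v>0$, and $\mathbb Ey\le(1+1/k)x$.

For $r\ge k+1$, let $Q_r$ be the average of $z_{i_0}\cdots z_{i_k}$ over ordered tuples of distinct indices at most $r$. This U-statistic is a nonnegative reverse martingale with mean $x^{k+1}$. Indeed, it is the conditional expectation of $z_1\cdots z_{k+1}$ given the multiset $\{z_1,\dots,z_r\}$ and $z_{r+1},z_{r+2},\dots$.

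Suppose $Z_r>k$, which forces $r\ge k+1$. Summing out the indices one at a time gives a factor of at least $Z_r-k$ each time. There are at most $r^{k+1}$ tuples, so $Q_r\ge((Z_r-k)/r)^{k+1}$. Doob's maximal inequality gives the tail bound. Integrating $\min\{1,(x/v)^{k+1}\}$ over $v>0$ gives the bound on the mean. ∎

## F Notation summary

- $s_j,l_j$: first and last turn of arm $j$.
- $M_t,O_t,F_t$: the available arms at turn $t$, and those among them that are already played or fresh.
- $x_j,\hat x_j,y_j$: mean shortfall, current score and supremum of the scores of arm $j$.
- $S(\pi),R(\pi),N(\pi)$: expected shortfall, regret and number of inspected arms.
- $p_t,B$: exploration probability and its expected sum.
- $W_t$: arms opened since the birth of the oldest fresh arm.
- $D_t$: the event that the algorithm is ahead of the inspector at turn $t$.
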